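\documentclass[10pt,onecolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}

\newcommand{\NNN}{\mathcal{N}}
\newcommand{\OOO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Limits of Partial Sparse Recovery\\ at Almost Every Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial $\ell_1$-minimization seeks a vector in $\RR^N$ that is arbitrary on a known set of $r$ coordinates and has $m$ non-zero entries elsewhere. The restricted isometry property of order $s$, with a fixed constant, can guarantee success at every location of the known set only if $r=\OOO(s)$. We determine what it guarantees at almost every location. For $1\le m\le s\le r$ and $N/s$ large, the answer is the region $r\lesssim s\log(N/s)$, $mr\lesssim s^2$, up to factors depending on the isometry constant. Inside this region every such matrix succeeds at almost all locations. Outside it we construct matrices that fail at almost all locations. We also find the worst-case order of the error under noisy measurements, and show that the null space property alone gives no comparable gain.
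\end{abstract}

\begin{IEEEkeywords}
Partial sparse recovery, compressed sensing, restricted isometry property, null space property, small ball probability.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ompressed} Sensing provides conditions on a matrix $A\in\RR^{k\times N}$ under which each vector $\bar x$ with few non-zero entries is the vector of least $\ell_1$-norm consistent with the data $y=A\bar x$. The two best known are the Null Space Property (NSP) and the Restricted Isometry Property (RIP). Suppose now that $\bar x$ may be dense on a known set $T$ of $r$ coordinates, which we call the \emph{location}, and that it has at most $m$ non-zero entries outside $T$. One then leaves the coordinates in $T$ unpenalized and solves
\begin{equation}\label{partial}
\min \|x_{T^c}\|_1 \quad \operatorname{s.t.}\quad Ax=y.
\end{equation}

Sufficient conditions of RIP type for the success of (\ref{partial}) are due to Vaswani and Lu~\cite{VL}, Jacques~\cite{Jacques}, and Friedlander et al.~\cite{FMSY}. Null space conditions appear in~\cite{WY,MS}. Bandeira, Scheinberg, and Vicente~\cite{BSV} defined a partial NSP and a partial RIP, and derived them from the NSP and the RIP of order $s$ when $r+m\le s$. They also proved that a Gaussian matrix succeeds at a given location with $\OOO(r+m\log(eN/m))$ rows. There is a gap between these two results. A Gaussian matrix with just enough rows for the RIP of order $s$ tolerates $r$ of order $s\log(N/s)$ together with $m$ of order $s$, whereas the general implication stops at $r=s$. We ask how much of the Gaussian behavior follows from the RIP itself.

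If every location has to work, then $r=\OOO(s)$ cannot be improved (see Section~\ref{sec:CS}). The Gaussian statement, however, concerns one location fixed in advance, and hence most locations for a typical draw of the matrix. Fixed matrices with random supports were studied by Tropp~\cite{Tropp} and, with part of the support known, by Pope, Bracher, and Studer~\cite{PBS}. Their conditions involve the coherence and the spectral norm, and admit random sets of size at most of order $N/\|A\|_2^2$. The RIP allows $\|A\|_2^2$ to be of order $N/s$, so this again leads to $r=\OOO(s)$. Randomizing the signs of the columns, as Krahmer and Ward~\cite{KW} do, has no effect on the partial NSP. We know of no earlier result that obtains a larger dense block from the RIP alone.

The contribution of this paper is to settle the question up to constant factors. Fix an RIP constant $0<\delta<1$ and let $1\le m\le s\le r$. For some $c>0$ depending only on $\delta$, every matrix with the RIP of order $s$ recovers all partially sparse vectors, at all but a fraction $(s/N)^{cs}$ of the locations, provided that
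\begin{equation}\label{region}
r\;\le\; c\,s\log(N/s) \qquad\text{and}\qquad m\,r\;\le\; c\,s^2
\end{equation}
(Theorem~\ref{th:main}). Conversely, if $N/s$ is large and either inequality is violated by a large enough constant factor, then some matrix with the same RIP, and with $\OOO(s\log(N/s))$ rows, fails at all but a fraction $(s/N)^{m/4}$ of the locations (Theorem~\ref{th:lower}). Thus, when $s$ is large compared with $\log(N/s)$, every RIP matrix accepts a dense block of the Gaussian size. At that size, however, the sparsity that can be guaranteed falls from order $s$ to order $s/\log(N/s)$. We further show that the worst-case amplification of noise in the region (\ref{region}) is of order $\sqrt{r/s}$, and that the NSP does not allow one to go beyond $r=\OOO(s)$.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. A location of size $r$ is an $r$-element subset of $[N]$, and fractions of locations refer to the uniform distribution on these subsets. The columns of $A$ are $a_1,\dots,a_N$ and its null space is $\NNN(A)$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $\one_S$ is the indicator vector of $S$. A vector with at most $m$ non-zero entries is $m$-sparse, and $\sigma_m(v)_p$ is the $\ell_p$-distance from $v$ to the set of such vectors. We denote by $\mathcal P_T$ the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{a_j:j\in T\}$. The parameters $m,s,r$ are positive integers not exceeding $N$, and logarithms are natural.

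\section{Conditions for full and partial sparse recovery}\label{sec:CS}

We begin with the two classical conditions (see, e.g.,~\cite{FR}).

\begin{definition}[NSP and RIP]
The matrix $A$ has the NSP of order $s$ if $\|v_S\|_1<\frac12\|v\|_1$ whenever $v\in\NNN(A)\setminus\{0\}$ and $|S|\le s$. It has the RIP of order $s$ with constant $\delta\in(0,1)$ if all $s$-sparse vectors $x$ satisfy
\[
(1-\delta)\|x\|_2^2\;\le\;\|Ax\|_2^2\;\le\;(1+\delta)\|x\|_2^2 .
\]
\end{definition}

Our positive results need less than the RIP. They use the following form of the robust width property of Cahill and Mixon~\cite{CM}, to which we add a bound on the columns.

\begin{definition}[Robust Width Property]
The matrix $A$ has the Robust Width Property (RWP) of order $s$ with constant $L\ge1$ if $\|a_j\|_2\le L$ for all $j$ and
\begin{equation}\label{RWP}
\|v\|_2\;\le\;L\left(\|Av\|_2+\frac{\|v\|_1}{\sqrt s}\right)\qquad\text{for all }v\in\RR^N .
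\end{equation}
\end{definition}

The next implication is standard.

\begin{proposition}\label{prop:RIPRWP}
The RIP of order $s$ with constant $\delta$ implies the RWP of order $s$ with $L=3/\sqrt{1-\delta}$.
\end{proposition}

\begin{proof}
The columns have norm at most $\sqrt2$. Split $[N]$ into blocks $S_0,S_1,\dots$ of size $s$ (the last may be smaller) in order of decreasing $|v_j|$. No entry of a block exceeds the average magnitude of the preceding block, so $\sum_{i\ge1}\|v_{S_i}\|_2\le\|v\|_1/\sqrt s$. Hence $\sqrt{1-\delta}\,\|v_{S_0}\|_2\le\|Av\|_2+\sqrt2\,\|v\|_1/\sqrt s$ and $\|v\|_2\le\|v_{S_0}\|_2+\|v\|_1/\sqrt s$, which together give (\ref{RWP}).
\end{proof}

The converse is false. Appending a row of ones to an RIP matrix keeps the RWP but destroys the upper isometry bound for $s\ge2$. We now recall the partial NSP of~\cite{BSV}, in an equivalent form that displays the location.

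\begin{definition}[Partial NSP]
The matrix $A$ has the partial NSP of order $m$ at $T$ if
\begin{equation}\label{pNSP}
\|v_S\|_1\;<\;\tfrac12\|v_{T^c}\|_1
\end{equation}
for all $v\in\NNN(A)\setminus\{0\}$ and all $S\subseteq T^c$ with $|S|\le m$.
\end{definition}

In particular, the columns indexed by $T$ must be linearly independent.

\begin{theorem}\cite[Theorem~III.1]{BSV}
The partial NSP of order $m$ holds at $T$ if and only if each $\bar x$ with $\bar x_{T^c}$ $m$-sparse is the only solution of (\ref{partial}) for $y=A\bar x$.
\end{theorem}

Some locations have to be excluded as soon as $r\ge n=\lceil s/\delta\rceil$. Indeed, the orthogonal projection with kernel spanned by $\one_{[n]}$ has the RIP of order $s$ with constant $\delta$, and (\ref{pNSP}) fails for it whenever $T\supseteq[n]$. These locations form a fraction $\binom rn/\binom Nn\ge(n/(eN))^n$. For such $r$, the exceptional fraction $(s/N)^{cs}$ in our results is therefore optimal apart from the value of $c$.

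\section{Partial recovery implied by the null space property}\label{sec:NSP}

For the NSP our question has an exact and elementary answer. The condition $m+r\le s$ of~\cite[Theorem~IV.1]{BSV} can be relaxed to $m+r/2\le s$, which is in essence an observation of Mansour and Saab~\cite[Corollary~11]{MS}. When $mr$ is small compared with $N$, discarding a few locations gains nothing more.

\begin{proposition}\label{prop:NSP}
Let $m\le s$, $N>2s$, and $m+r\le N$. If $2m+r\le2s$, then the NSP of order $s$ implies the partial NSP of order $m$ at every location of size $r$. If $2m+r>2s$, then some matrix with the NSP of order $s$ has the partial NSP of order $m$ at no more than a fraction $mr/N$ of these locations.
\end{proposition}

\begin{proof}
In the first case, split $T$ into two sets $T_1,T_2$ of size at most $s-m$. Adding the inequalities $\|v_{S\cup T_i}\|_1<\frac12\|v\|_1$ for $i=1,2$ gives $2\|v_S\|_1+\|v_T\|_1<\|v\|_1$, which is (\ref{pNSP}).

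In the second case, define $h>1$ by $mh=N-2s+m-\frac12$. Let $\NNN(A)$ be spanned by the vector $v$ equal to $h$ on $[m]$ and to $1$ elsewhere. Its $s$ largest entries add up to $N-s-\frac12$ and the others to $N-s$, so the NSP holds. If $T\cap[m]=\emptyset$, then the entries outside $T\cup[m]$ add up to $N-m-r<mh$, and (\ref{pNSP}) fails for $S=[m]$. At most a fraction $mr/N$ of the locations meet $[m]$.
\end{proof}

\section{Sums of randomly chosen columns}\label{sec:smallball}

To go further under the RIP, we need to show that a fixed combination of random columns rarely falls near a given point. The isometry bounds only see about $s$ columns at a time. We will therefore split the combination into short blocks and prove that their spreads add in squares.

Bobkov and Chistyakov~\cite{BC} proved an inequality of this type for the maximum of a density, and Melbourne, Tkocz, and Wyczesany~\cite{MTW} proved one for concentration functions. These bounds contain a factor exponential in the dimension, which we cannot afford because $k$ is arbitrary. We remove the dimension by averaging an argument of the same kind over a Gaussian projection. The tool is the sharp Hausdorff--Young inequality~\cite{Beckner}: if $2\le q<\infty$, $q'=q/(q-1)$, and $\hat g(\omega)=\int_{\RR^d}g(\xi)e^{-2\pi i\langle\xi,\omega\rangle}d\xi$, then
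\[
\|\hat g\|_q\;\le\;\left((q')^{1/q'}/q^{1/q}\right)^{d/2}\|g\|_{q'} .
\]
Note that $(q')^{q-1}\le e$. For a bounded probability density $g$, Jensen's inequality gives $\|g\|_{q'}^q=(\int g\cdot g^{1/(q-1)})^{q-1}\le\int g^2$. Consequently
\begin{equation}\label{HY}
\int|\hat g|^q\;\le\;(e/q)^{d/2}\int g^2 .
\end{equation}

\begin{lemma}\label{lem:smallball}
Let $X_1,\dots,X_n$ be independent random vectors in $\RR^k$ taking finitely many values, and let $X_i'$ be an independent copy of $X_i$. Let $p>0$ and $\tau_1,\dots,\tau_n\ge0$ satisfy $\tau=(\sum_i\tau_i^2)^{1/2}>0$ and
\[
\PP\left(\|X_i-X_i'\|_2<\tau_i\right)\le p\qquad\text{for all }i.
\]
Then $X=\sum_iX_i$ satisfies $\PP(\|X-y\|_2\le\tau/8)\le6\sqrt p$ for every $y\in\RR^k$.
\end{lemma}

\begin{proof}
By scaling we take $\tau=1$. By conditioning on the $X_i$ with $\tau_i=0$ and absorbing them in $y$, we may assume that all $\tau_i$ are positive. We may also assume $p\le e^{-2}$, since otherwise $6\sqrt p>1$. If $\tau_i^2>1/2$ for some $i$, then for every $y'$
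\[
\PP(\|X_i-y'\|_2\le1/8)^2\;\le\;\PP(\|X_i-X_i'\|_2\le1/4)\;\le\;p,
\]
and the claim follows by conditioning on the other summands. So let $q_i=\tau_i^{-2}\ge2$ for all $i$.

Set $\kappa=e^{-2}$ and $d=\lfloor\frac12\log(1/p)\rfloor\ge1$, so that $p\kappa^{-d}\le1$. Let $\varphi_t$ be the density of the centered Gaussian on $\RR^d$ with covariance $tI$. Let $\Pi$ be a $d\times k$ matrix of independent standard Gaussians, independent of everything else. For each $x\in\RR^k$,
\begin{equation}\label{gauss}
\EE_\Pi\,\varphi_t(\Pi x)\;=\;\left(2\pi(t+\|x\|_2^2)\right)^{-d/2}.
\end{equation}
For fixed $\Pi$, consider the densities $f_i(\xi)=\EE_{X_i}\varphi_{\kappa^2\tau_i^2}(\xi-\Pi X_i)$. Their convolution is $f(\xi)=\EE_X\varphi_{\kappa^2}(\xi-\Pi X)$. Fourier inversion, the arithmetic-geometric mean inequality with weights $\tau_i^2$, and (\ref{HY}) give
\begin{equation}\label{chain}
f(\Pi y)\;\le\;\int\prod_i|\hat f_i|\;\le\;\sum_i\tau_i^2\int|\hat f_i|^{q_i}\;\le\;\sum_i\tau_i^2\,(e\tau_i^2)^{d/2}\int f_i^2 .
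\end{equation}
Moreover $\int f_i^2=\EE_{X_i,X_i'}\,\varphi_{2\kappa^2\tau_i^2}(\Pi(X_i-X_i'))$. By (\ref{gauss}) and the hypothesis,
\[
\EE_\Pi\int f_i^2\;\le\;(2\pi\tau_i^2)^{-d/2}\left(1+p\kappa^{-d}\right)\;\le\;2\,(2\pi\tau_i^2)^{-d/2}.
\]
Averaging (\ref{chain}) over $\Pi$, and applying (\ref{gauss}) to its left-hand side, we obtain
\[
\EE\left(\kappa^2+\|X-y\|_2^2\right)^{-d/2}\;\le\;2e^{d/2}.
\]
By Markov's inequality, $\PP(\|X-y\|_2\le\kappa)\le2(2e\kappa^2)^{d/2}\le2e^{-d}\le2e\sqrt p$. This proves the claim, as $\kappa>1/8$ and $2e<6$.
\end{proof}

We now apply the lemma to the columns of $A$.

\begin{lemma}\label{lem:columns}
Let $A$ have the RWP of order $s\ge16L^2$ with constant $L$, and set $b=\lfloor s/(16L^2)\rfloor$. Let $j_1,\dots,j_r$ be independent and uniform on $[N]$. If $z\in\RR^r$ satisfies $\sigma_b(z)_2\ge1/4$, then for every $y\in\RR^k$
\[
\PP\left(\Big\|\sum_{l=1}^rz_la_{j_l}-y\Big\|_2\le\frac1{64L}\right)\;\le\;6\left(\frac{2s}N\right)^{b/4}.
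\]
\end{lemma}

\begin{proof}
A $2b$-sparse vector $w$ has $L\|w\|_1/\sqrt s\le\frac12\|w\|_2$, so (\ref{RWP}) gives
\begin{equation}\label{lowerRIP}
\|Aw\|_2\;\ge\;\|w\|_2/(2L).
\end{equation}
After reordering $z$ and padding it with zeros, we may assume that $|z_1|\ge|z_2|\ge\cdots$ and that its positions form consecutive blocks $B_1,\dots,B_n$ of size $b$. Define
\[
X_i=\sum_{l\in B_i}z_la_{j_l},\qquad \mu_i=\min_{l\in B_i}|z_l|,\qquad \tau_i=\frac{\sqrt b\,\mu_i}{2L}.
\]
Since $b\mu_i^2\ge\|z_{B_{i+1}}\|_2^2$ for $i<n$, we have $\tau\ge\sigma_b(z)_2/(2L)\ge1/(8L)$.

Next, $X_i-X_i'=Aw$ with $w=\sum_{l\in B_i}z_l(e_{j_l}-e_{j_l'})$, where the $e_j$ are the coordinate vectors. Reveal the $2b$ indices $j_l,j_l'$ one at a time, and let $R$ count those equal to an earlier one. Each is such a repetition with conditional probability at most $2b/N$. A union bound over the sets of $\lceil b/2\rceil$ positions gives
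\[
\PP(R\ge b/2)\;\le\;4^b(2b/N)^{b/2}\;\le\;(2s/N)^{b/2}.
\]
If $R<b/2$, then at least $2b-2R>b$ values occur exactly once. In that case $\|w\|_2\ge\sqrt b\,\mu_i$, and $\|X_i-X_i'\|_2\ge\tau_i$ by (\ref{lowerRIP}). Lemma~\ref{lem:smallball} now applies with $p=(2s/N)^{b/2}$.
\end{proof}

\section{Exact and noisy recovery at almost every location}\label{sec:upper}

The following theorem says that, for most $T$, the coordinates in $T$ can be dropped from the $\ell_1$-norm in (\ref{RWP}) at the price of a factor of order $\sqrt{r/s}$. We discretize by random rounding, as in Maurey's empirical method and in the nets of Livshyts~\cite{Livshyts}. The discretization error is then governed by the norms of the columns, and no spectral norm enters.

\begin{theorem}\label{th:key}
For each $L\ge1$ there are $c_0,C_0>0$ with the following property. Let $A$ have the RWP of order $s$ with constant $L$, and let $16L^2\le s\le r\le c_0s\log(N/s)$. Then all but a fraction $(s/N)^{c_0s}$ of the locations $T$ of size $r$ satisfy
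\begin{equation}\label{key}
\|v\|_2\;\le\;C_0\sqrt{\frac rs}\left(\|Av\|_2+\frac{\|v_{T^c}\|_1}{\sqrt s}\right)\qquad\text{for all }v\in\RR^N .
\end{equation}
\end{theorem}

\begin{proof}
Put $\epsilon=(200L^2)^{-2}$, $M=N/s$, and $b=\lfloor s/(16L^2)\rfloor$. Call $T$ \emph{bad} if some $v$ satisfies
\begin{equation}\label{bad}
\|v_T\|_1=\sqrt r\qquad\text{and}\qquad\|Av\|_2+\|v_{T^c}\|_1/\sqrt s\le\epsilon .
\end{equation}
If $T$ is not bad, then by homogeneity $\|v_T\|_1\le\epsilon^{-1}\sqrt r\,(\|Av\|_2+\|v_{T^c}\|_1/\sqrt s)$ for all $v$. Substituting in (\ref{RWP}) and using $r\ge s$ gives (\ref{key}) with $C_0=L(1+\epsilon^{-1})$. It remains to count the bad locations.

Let $T$ and $v$ satisfy (\ref{bad}). We first check that $v_T$ is spread out. By (\ref{RWP}), $\|v\|_2\le L(\epsilon+\sqrt{r/s})\le2L\sqrt{r/s}$. The $b$ largest entries of $v_T$ thus have $\ell_1$-norm at most $2L\sqrt{br/s}\le\sqrt r/2$. The other entries in $T$ have $\ell_1$-norm at least $\sqrt r/2$, and there are at most $r$ of them. Hence
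\begin{equation}\label{spread}
\sigma_b(v_T)_2\;\ge\;1/2 .
\end{equation}

Next we discretize $v$. Let $\lambda_j=\sqrt{\epsilon/r}$ for $j\in T$ and $\lambda_j=1/\sqrt s$ for $j\notin T$. Independently for each $j$, round $v_j$ up or down to a multiple $\tilde v_j$ of $\lambda_j$, with probabilities chosen so that $\EE\tilde v_j=v_j$. Then $\EE|\tilde v_j|=|v_j|$ and $\operatorname{Var}\tilde v_j\le\min\{\lambda_j^2/4,\lambda_j|v_j|\}$. It follows that
\[
\EE\|\tilde v_{T^c}\|_1\le\epsilon\sqrt s,\qquad
\EE\|A(\tilde v-v)\|_2^2=\sum_j\|a_j\|_2^2\operatorname{Var}\tilde v_j\le\tfrac54L^2\epsilon .
\]
Since $\frac12+\frac5{16}<1$, Markov's inequality provides an outcome with $\|\tilde v_{T^c}\|_1\le2\epsilon\sqrt s$ and $\|A(\tilde v-v)\|_2\le2L\sqrt\epsilon$. For this outcome,
\begin{equation}\label{near}
\|A\tilde v\|_2\;\le\;3L\sqrt\epsilon\;\le\;1/(64L).
\end{equation}
Every outcome has $\|\tilde v_T-v_T\|_2\le\sqrt\epsilon$. Therefore $\|\tilde v_T\|_1\le2\sqrt r$ and, by (\ref{spread}), $\sigma_b(\tilde v_T)_2\ge1/4$. So the entries of $\tilde v$ on $T$, listed in any order, form a vector of $Z$, and $\tilde v_{T^c}\in U$, where
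\begin{align*}
Z&=\{z\in\sqrt{\epsilon/r}\,\ZZ^r:\ \|z\|_1\le2\sqrt r,\ \sigma_b(z)_2\ge1/4\},\\
U&=\{u\in s^{-1/2}\ZZ^N:\ \|u\|_1\le2\epsilon\sqrt s\}.
\end{align*}

Neither set depends on $T$. By separating positive and negative parts, the number of points of $\ZZ^n$ with $\ell_1$-norm at most $t>0$ is at most
\[
\binom{2n+\lfloor t\rfloor}{2n}\;\le\;\min\left\{\big(e(1+t/(2n))\big)^{2n},\ \big(e(1+2n/t)\big)^{t}\right\}.
\]
The choices $(n,t)=(r,2r/\sqrt\epsilon)$ and $(n,t)=(N,2\epsilon s)$ give $|Z|\le(2e/\sqrt\epsilon)^{2r}$ and $|U|\le(2eM/\epsilon)^{2\epsilon s}$.

Finally, draw $j_1,\dots,j_r$ independently and uniformly from $[N]$. They are distinct with probability at least $r!/r^r\ge e^{-r}$, and conditionally on this they form a uniformly distributed location. If they form a bad location, then by (\ref{near}) some pair $(z,u)\in Z\times U$ has $\|\sum_lz_la_{j_l}+Au\|_2\le1/(64L)$. By Lemma~\ref{lem:columns}, the fraction of bad locations is at most
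\[
e^r\,|Z|\,|U|\cdot6\,(2/M)^{b/4}\;\le\;K^rM^{2\epsilon s-b/4},
\]
where $K\ge e$ depends only on $L$ because $b\le s\le r$. We have $b\ge s/(32L^2)$, and hence $2\epsilon s\le b/8$. The bound is thus at most $K^rM^{-s/(256L^2)}$. With $c_0=1/(512L^2\log K)$ and $r\le c_0s\log M$, this is at most $M^{-s/(512L^2)}\le M^{-c_0s}$.
\end{proof}

We can now state the recovery guarantee. For data with noise of norm at most $\eta$, problem (\ref{partial}) is replaced by
\begin{equation}\label{noisy}
\min\|x_{T^c}\|_1\quad\operatorname{s.t.}\quad\|Ax-y\|_2\le\eta .
\end{equation}

\begin{theorem}\label{th:main}
Let $A$ have the RIP of order $s$ with constant $\delta<1$ or, more generally, the RWP of order $s$ with constant $L$. There are $c,C>0$, depending only on $\delta$ or on $L$, such that if
\[
s\le r\le c\,s\log(N/s)\qquad\text{and}\qquad 1\le m\le c\,s^2/r,
\]
then the following statements hold at all but a fraction $(s/N)^{cs}$ of the locations $T$ of size $r$.
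\begin{enumerate}
\item[(a)] $A$ has the partial NSP of order $m$ at $T$.
\item[(b)] $\|\mathcal P_TAx\|_2^2\ge c\,(s/r)\|x\|_2^2$ for every $m$-sparse $x$ supported in $T^c$.
\item[(c)] Whenever $\|A\bar x-y\|_2\le\eta$, each solution $x^\ast$ of (\ref{noisy}) satisfies
\begin{equation}\label{error}
\|x^\ast-\bar x\|_2\;\le\;C\sqrt{\frac rs}\left(\eta+\frac{\sigma_m(\bar x_{T^c})_1}{\sqrt s}\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:RIPRWP} it is enough to assume the RWP. Take $c=\min\{c_0,(4L)^{-2},(4C_0)^{-2}\}$. Then $s\le mr\le cs^2$ forces $s\ge16L^2$, so Theorem~\ref{th:key} applies. Let $T$ satisfy (\ref{key}), and note that $C_0\sqrt{mr}/s\le1/4$.

For (a), let $v\in\NNN(A)\setminus\{0\}$ and $|S|\le m$. By (\ref{key}), $v_{T^c}\ne0$ and $\|v_S\|_1\le\sqrt m\|v\|_2\le\frac14\|v_{T^c}\|_1$.

For (b), write $\mathcal P_TAx=Av$ with $v_{T^c}=x$. Then (\ref{key}) gives $\|x\|_2\le C_0\sqrt{r/s}\,\|\mathcal P_TAx\|_2+\frac14\|x\|_2$, which implies the claim.

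For (c), put $v=x^\ast-\bar x$ and $\sigma=\sigma_m(\bar x_{T^c})_1$, and let $S$ be the support of a best $m$-sparse approximation of $\bar x_{T^c}$. Since $\bar x$ is feasible, $\|x^\ast_{T^c}\|_1\le\|\bar x_{T^c}\|_1$. The triangle inequality turns this into $\|v_{T^c\setminus S}\|_1\le\|v_S\|_1+2\sigma$, so that $\|v_{T^c}\|_1\le2\sqrt m\|v\|_2+2\sigma$. Also $\|Av\|_2\le2\eta$. Now (\ref{key}) gives
\[
\|v\|_2\;\le\;2C_0\sqrt{r/s}\left(\eta+\sigma/\sqrt s\right)+\tfrac12\|v\|_2,
\]
and (\ref{error}) follows with $C=4C_0$.
\end{proof}

Note that (\ref{error}) covers the dense block as well as the sparse one. The estimate for the dense block in~\cite[Theorem~V.2]{BSV} contains the spectral norm of the columns outside $T$. Comparison with the Frobenius norm shows that this quantity is at least $\sqrt{(1-\delta)(N-r)/k}$, so the bound $\sqrt{1+\delta}$ stated for it in~\cite[Proposition~V.1]{BSV} cannot hold when $k\ll N$. No such factor appears in (\ref{error}).

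\section{Matrices with RIP and without partial NSP}\label{sec:lower}

In this section we show that Theorem~\ref{th:main} is sharp. The idea is to give all but $m$ of the columns a small common component in the span of the remaining $m$. In a sum of $s$ columns this component is too small to spoil the RIP. In a sum of $r$ random columns it grows like $r$, while the rest of the sum grows like $\sqrt r$ and can be cancelled at an $\ell_1$-cost of order $\sqrt{rs}$.

We use two known facts about a matrix $G\in\RR^{d\times n}$ with independent centered Gaussian entries of variance $1/d$. First, for $0<\gamma<1$, it has the RIP of order $t$ with constant $\gamma$, with probability at least $3/4$, once $d\ge K_\gamma t\log(en/t)$, where $K_\gamma$ depends only on $\gamma$~\cite{BDDW}. Second, it has the $\ell_1$-quotient property (see~\cite{Woj} and~\cite[Theorem~11.19]{FR}): for absolute constants $c_1,D_1>0$ and $n\ge2d$, with probability at least $1-e^{-c_1d}$ every $y\in\RR^d$ equals $Gu$ for some $u$ with
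\begin{equation}\label{quotient}
\|u\|_1\;\le\;D_1\sqrt{d/\log(en/d)}\;\|y\|_2 .
\end{equation}

\begin{lemma}\label{lem:G}
For each $0<\gamma<1$ there is $D\ge3$ with the following property. Let $m\le s\le r\le N$ and $N\ge Ds$, and put $J=[N]\setminus[m]$. There is a matrix $G$, with at most $Ds\log(N/s)$ rows and with columns indexed by $J$, such that
\begin{enumerate}
\item[(i)] $G$ has the RIP of order $2s$ with constant $\gamma$;
\item[(ii)] every $y$ equals $Gu$ for some $u$ with $\|u\|_1\le D\sqrt s\,\|y\|_2$;
\item[(iii)] $\|G\one_{T\cap J}\|_2\le2\sqrt r$ for all but a fraction $(s/N)^s$ of the locations $T$ of size $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $G$ Gaussian with $n=N-m$ and $d=\lceil Ks\log(N/s)\rceil$, where $K$ is large in terms of $\gamma$. If $N/s$ is large in terms of $K$, then $n/d\ge\sqrt{N/s}\ge2$, and so $d/\log(en/d)\le4Ks$. Each of (i) and (\ref{quotient}) then holds with probability at least $3/4$, and (\ref{quotient}) implies (ii) for large $D$. For a fixed $T$, Gaussian concentration gives $\PP(\|G\one_{T\cap J}\|_2>2\sqrt r)\le e^{-d/2}$. By Markov's inequality, with probability at least $3/4$ the fraction of such $T$ is at most $4e^{-d/2}\le(s/N)^s$. Some $G$ therefore has all three properties.
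\end{proof}

Given this $G$ and $0<\theta\le1$, define
\begin{equation}\label{example}
A\;=\;\begin{pmatrix}I_m&-\dfrac\theta m\,E\\[1.5ex]0&G\end{pmatrix},
\end{equation}
where $E$ is the $m\times(N-m)$ matrix of ones. Call a location $T$ \emph{regular} if $\|G\one_{T\cap J}\|_2\le2\sqrt r$ and $|T\cap[m]|<m/2$. The fraction of locations that are not regular is at most
\begin{equation}\label{irregular}
\left(\frac sN\right)^s+\binom m{\lceil m/2\rceil}\left(\frac rN\right)^{\lceil m/2\rceil}\;\le\;\left(\frac{16r}N\right)^{m/2}.
\end{equation}
For $m=1$ the left-hand side is also at most $2r/N$.

\begin{lemma}\label{lem:kernel}
Let $A$ be given by (\ref{example}), let $r\ge64D^2s$, and let $T$ be regular. Put $S=[m]\setminus T$. Then some $v\in\NNN(A)$ satisfies
\begin{equation}\label{witness}
\|v_S\|_1\ge\theta r/4\qquad\text{and}\qquad\|v_{T^c\setminus S}\|_1\le2D\sqrt{rs}.
\end{equation}
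In particular, if $\theta^2r\ge64D^2s$, then the partial NSP of order $m$ fails at every regular location.
\end{lemma}

\begin{proof}
By (ii) there is $u$ with $Gu=G\one_{T\cap J}$ and $\|u\|_1\le2D\sqrt{rs}\le r/4$. The vector $z=\one_{T\cap J}-u$ lies in $\NNN(G)$, and the sum $\zeta$ of its entries is at least $r-m-r/4\ge r/2$. Let $v$ equal $\theta\zeta/m$ on $[m]$ and $z$ on $J$. Then $Av=0$. The first bound in (\ref{witness}) holds because $|S|>m/2$. The second holds because $v=-u$ on $T^c\setminus S=J\setminus T$. If $\theta^2r\ge64D^2s$, then (\ref{witness}) gives $\|v_S\|_1\ge\|v_{T^c\setminus S}\|_1$, which contradicts (\ref{pNSP}).
\end{proof}

The first consequence is that both restrictions in (\ref{region}) are needed, however small the fixed RIP constant is.

\begin{theorem}\label{th:lower}
For each $0<\delta<1$ there is $C$ with the following property. Let $1\le m\le s\le r\le N-m$ and $N\ge Cs$, and suppose that
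\[
r\ge Cs\log(N/s)\qquad\text{or}\qquad mr\ge Cs^2 .
\]
Then some matrix with $N$ columns and at most $Cs\log(N/s)$ rows has the RIP of order $s$ with constant $\delta$, but has the partial NSP of order $m$ at no more than a fraction $(s/N)^{m/4}$ of the locations of size $r$.
\end{theorem}

\begin{proof}
Use (\ref{example}) with $\gamma=\delta/5$ and $\theta=\gamma\sqrt{m/s}$. Let $x$ be an $s$-sparse unit vector. The block diagonal part of $A$ maps $x$ to a vector with norm between $1-\gamma$ and $1+\gamma$. The remaining block contributes a vector of norm at most $\theta\|x\|_1/\sqrt m\le\gamma$. Thus $1-2\gamma\le\|Ax\|_2\le1+2\gamma$, and the RIP holds with constant $4\gamma+4\gamma^2\le\delta$.

The matrix has $k\le(D+1)s\log(N/s)$ rows, and we take $C>D+1$. If $r>k$, then any $r$ columns are dependent and the partial NSP fails at every location. If $r\le k$, then the hypothesis that applies is $mr\ge Cs^2$. For $C\ge64D^2/\gamma^2$ it gives $\theta^2r\ge64D^2s$, so by Lemma~\ref{lem:kernel} the partial NSP fails at every regular location. Finally, for $C$ large enough and $N\ge Cs$,
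\[
16r/N\;\le\;16(D+1)(s/N)\log(N/s)\;\le\;(s/N)^{1/2},
\]
and (\ref{irregular}) completes the proof.
\end{proof}

The same construction shows that parts (b) and (c) of Theorem~\ref{th:main} have the right order. For (c) this is so even if (\ref{noisy}) is replaced by any other method.

\begin{theorem}\label{th:lowernoise}
For each $0<\delta<1$ there are $c,C>0$ with the following property. If $Cs\le r\le N/2$, then there is a matrix $A$ with the RIP of order $s$ and constant $\delta$ for which the following hold at all but a fraction $2r/N$ of the locations $T$ of size $r$.
\begin{enumerate}
\item[(a)] $1\notin T$ and $\|\mathcal P_Ta_1\|_2^2\le Cs/r$.
\item[(b)] Suppose that, for some $m\ge1$, a map $\Delta$ satisfies
\[
\|\Delta(y,\eta)-\bar x\|_2\;\le\;K_1\eta+K_2\,\sigma_m(\bar x_{T^c})_1
\]
whenever $\|A\bar x-y\|_2\le\eta$. Then $K_1\ge c\sqrt{r/s}$ and $K_2\ge c\sqrt r/s$.
\end{enumerate}
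\end{theorem}

\begin{proof}
Use (\ref{example}) with an identity block of size one, $\gamma=\delta/5$, and $\theta=\gamma/\sqrt s$. The RIP was verified in the previous proof. Take $C\ge64D^2/\gamma^2$ and let $T$ be regular, so that $1\notin T$. The vector $w=\theta re_1+\one_T$ satisfies $\|Aw\|_2=\|G\one_T\|_2\le2\sqrt r$. Since $\theta r\,\mathcal P_Ta_1=\mathcal P_TAw$, we get $\|\mathcal P_Ta_1\|_2\le(2/\gamma)\sqrt{s/r}$, which is (a).

For (b), both $w$ and $-w$ are consistent with $y=0$ and $\eta=2\sqrt r$, and both are $1$-sparse outside $T$. One of them is at distance at least $\|w\|_2\ge\theta r$ from $\Delta(0,\eta)$. Hence $K_1\ge(\gamma/2)\sqrt{r/s}$. Similarly, let $v$ be as in Lemma~\ref{lem:kernel}. Both $v$ and $-v$ are consistent with $y=0$ and $\eta=0$. By (\ref{witness}), $\|v\|_2\ge\theta r/4$ and $\sigma_m(v_{T^c})_1\le2D\sqrt{rs}$. Hence $K_2\ge\gamma\sqrt r/(8Ds)$.
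\end{proof}

The partial RIP criterion of~\cite{BSV} asks that the columns $\mathcal P_Ta_j$, $j\notin T$, have an RIP constant below $\sqrt2-1$. When $r/s$ is large, part (a) shows that this matrix fails the criterion at almost every location. Within the region (\ref{region}), it nevertheless recovers all partially sparse vectors at almost every location.

Our last example complements Proposition~\ref{prop:NSP}. It shows that the hypothesis of Theorem~\ref{th:main} cannot be weakened to an NSP in the $\ell_1$-norm, even with an arbitrarily small fixed constant.

\begin{theorem}\label{th:stableNSP}
For each $0<\rho<1/2$ there is $C$ with the following property. If $Cs\le r\le N/2$, then some matrix $A$ satisfies $\|v_S\|_1\le\rho\|v\|_1$ for all $v\in\NNN(A)$ and $|S|\le s$, but has the partial NSP of order $1$ at no more than a fraction $2r/N$ of the locations of size $r$.
\end{theorem}

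\begin{proof}
Use (\ref{example}) with $m=1$, $\gamma=\rho/6$, and $\theta=\rho/2$. By (i) and~\cite[Lemma~2.2]{Candes}, every $z\in\NNN(G)$ and every $S\subseteq J$ with $|S|\le s$ satisfy
\[
\|z_S\|_1\;\le\;\frac{\sqrt2\,\gamma}{1-\gamma}\,\|z_{J\setminus S}\|_1\;\le\;\frac\rho2\|z\|_1 .
\]
Each $v\in\NNN(A)$ has the form $(v_1,z)$ with $z\in\NNN(G)$ and $|v_1|\le\frac\rho2\|z\|_1$. This gives the first claim. The second follows from Lemma~\ref{lem:kernel} with $C=256D^2/\rho^2$.
\end{proof}

\section{Concluding Remarks}

The NSP and the RIP of order $s$, with fixed constants, both limit the dense block to size $\OOO(s)$ when every location must work. They separate once a small fraction of the locations may be discarded. The NSP still stops at $r=\OOO(s)$. For $m\le s\le r$ and $N/s$ large, the RIP gives the region (\ref{region}) and, up to constants, nothing more. The size of the dense block tolerated by Gaussian matrices is therefore a consequence of restricted isometry (for $s$ large compared with $\log(N/s)$), but the sparsity that they recover alongside it is not. We have treated $\delta$ as fixed and have not determined how the constants should depend on it. Our examples have $\|A\|_2^2$ of order at least $N/s$, and we leave open how much the condition $mr\lesssim s^2$ can be relaxed for RIP matrices that are also tight frames.

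\end{document}
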